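# Lift-and-Cut Can Fail to Converge for Multistage Stochastic Mixed-Integer Programs: Counterexamples and a Repair

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SDDP-L algorithm of Yang and Yang refines a partition of the state space and generates Lagrangian cuts in a lifted space. Its convergence proof assumes that all cells shrink to points and that cuts are generated at every state. We show that neither assumption can be removed. On a two-stage instance, the lower bound of SDDP-L stays below the linear programming bound by an arbitrary factor, for both refinement rules (applied to both state coordinates) and every choice of optimal multipliers. For every horizon $T\ge3$, we give an instance with convex Lipschitz value functions on which no choice of partitions and coordinate-separable cuts closes the gap, provided the cuts are valid for the nodal subproblems and the last-stage cuts are tight or violated at forward-pass states. This covers ReLU cuts, and it disproves the convergence of unlifted Lagrangian cuts to the nested convex envelope bound.

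Two changes restore convergence for bounded rational instances with relatively complete recourse: the forward pass follows the convex combinations found by the Lagrangian duals, and refinement waits until no cut is violated. Neither change suffices alone. The gap after $i$ refinement rounds is $O(1/i)$. With Lipschitz recourse and product state sets, bisection comes within $\epsilon$ of the bound of any partition with $N\ge1$ breakpoints in $O(N\log(1/\epsilon))$ rounds, while splitting at the incumbent can need $\Omega(1/\epsilon)$ rounds for $N=1$.

## 1 Introduction

A multistage stochastic mixed-integer program (MS-SMIP) asks for a sequence of decisions, some of them discrete, each taken after part of the uncertainty is revealed. We use the setting of Yang and Yang (2025). A finite scenario tree $\mathcal N$ has $T$ stages and root $1$. Node $n$ has parent $a(n)$, children $\mathcal C(n)$ and probability $p_n>0$, and we write $q_{nm}=p_m/p_n$.

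Node $n$ receives a state $z\in X_{a(n)}$. It chooses a state $x\in X_n$ and a local decision $y$ with $(z,x,y)$ in a mixed-integer linear set $F_n$, and pays a linear cost $f_n(x,y)$. With $X_{a(1)}=\{0\}$, the value functions and the optimal value are

$$
Q_n(z)=\min_{x,y}\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}q_{nm}Q_m(x)\ \Big|\ (z,x,y)\in F_n\Big\},\qquad V^*=Q_1(0). \tag{1}
$$

SDDP-L (Algorithm 2 of Yang and Yang) divides the range of each state coordinate into intervals and adds their binary indicators to the state. An iteration simulates the current policy, splits the intervals it visits, and generates Lagrangian cuts at the visited states. Their Theorem 8 gives convergence to $V^*$ under their Assumption 2, which has two parts:

- **(E)** the lengths of all intervals tend to zero;
- **(S)** every iteration has a cut at every lifted state.

The algorithm enforces neither, because it splits and cuts only where it has been. We ask whether convergence can be proved without them, possibly after a better selection of cuts. The answer is no, and the cause lies partly in the forward pass.

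### 1.1 Literature Review

Extensions of stochastic dual dynamic programming (SDDP; Pereira and Pinto 1991) converge finitely with tight cuts when the state sets are finite (Zou et al. 2019, Qu et al. 2026). For continuous states, the general analyses require tight cuts with a common Lipschitz constant (Ahmed et al. 2022, Leclère 2026).

Zhang and Sun (2022) obtain such cuts by penalizing the state equations, in the forward pass as well as the backward pass. They warn that non-Lipschitz value functions may defeat other methods. Their lower bounds count the iterations of a convergent algorithm. Füllner and Rebennack (2022) and Füllner et al. (2024) develop this regularization further.

A second line of work uses no regularization. Deng and Xie (2024) introduce ReLU Lagrangian cuts and prove that they are tight at mixed-integer states. Yang and Yang (2025) introduce lifted cuts and two rules for selecting them, Pareto-optimal Lagrangian cuts (PLC) and square minimization cuts (SMC). Bansal and Küçükyavuz (2026a,b) normalize the ReLU dual and alternate it with Benders cuts. They state that tightness ensures asymptotic convergence for general instances, and their software paper assumes only compact states and relatively complete recourse.

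The closest negative result we know is Example 3 of Yang and Yang. There, under one refinement rule, the incumbents stay suboptimal, but the lower bounds do converge to $V^*$. In our examples the lower bound itself fails, whatever multipliers are selected.

### 1.2 Contributions

(i) On a deterministic two-stage instance, SDDP-L fails for both refinement rules and all optimal or nearly optimal multipliers. So do tight ReLU cuts (Theorem 2).

(ii) For $T\ge3$, we prove an obstruction for arbitrary partitions and all separable cuts that are valid for the nodal subproblems, when last-stage cuts come from forward passes. It persists if a pass may alter the continuous states at all but one of the stages $2,\dots,T-1$ (Theorem 3).

(iii) We deduce that neither (E) nor (S) can be dropped, and that Theorem 2(ii) of Yang and Yang, on unlifted Lagrangian cuts, is false (Corollary 4).

(iv) We give a variant of SDDP-L that converges under Assumption 1 below, with any optimal multipliers and no penalty parameter (Theorem 7). We then separate the two refinement rules on instances with Lipschitz recourse (Theorem 8 and Proposition 9).

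Section 2 describes the cuts, Section 3 contains the counterexamples, and Section 4 analyzes the repair. Section 5 concludes.

### 1.3 Notation and Assumptions

**Assumption 1.** *All data are rational and all variables are bounded. Problem (1) is feasible for every $z\in X_{a(n)}$. The instance includes constants $\underline\theta_n\le\min Q_n$, which serve as initial lower approximations.*

Each $F_n$ is therefore a finite union of polytopes. Let $d$ be the largest state dimension, $D$ the largest range of a state coordinate, and $R$ the sum of these ranges over all coordinates of all non-leaf nodes. Subproblems are solved in exact arithmetic, with arbitrary tie-breaking. Piecewise linear costs in our examples are modeled with bounded local variables.

## 2 Lifted Cuts and Convex Envelopes

### 2.1 Partitions and Cuts

A partition $\mathbb P$ places finitely many breakpoints in the range of each state coordinate at each node. It is *trivial* if it has no interior breakpoints. A *cell* $P=\prod_jP_j$ is a product of closed intervals between consecutive breakpoints, called its *sides*. The binary vector $\lambda(P)$ indicates these intervals. A *lifted state* of node $n$ is a pair $\xi=(x,P)$ with $x\in X_n\cap P$.

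Yang and Yang give two rules for refining at $(x,P)$, which we apply in every coordinate $j$. The *incumbent rule* makes $x_j$ a breakpoint. The *bisection rule* makes the midpoint of $P_j$ a breakpoint.

**Definition 1.** *A cut is* separable *if $\ell(x,P)=\sum_j\ell_j(x_j,P_j)$, with each $\ell_j(\cdot,P_j)$ continuous. It is a* lifted cut *if $\ell(x,P)=v+\pi^\top x+\rho^\top\lambda(P)$.*

Lifted cuts, dense or sparse, are separable. So are Benders, Lagrangian, ReLU and $\ell_1$-augmented Lagrangian cuts, which do not depend on $P$. For two coordinates, with any others held fixed, a separable cut satisfies

$$
\ell(x,P)+\ell(x',P')=\ell\big((x_1,x_2'),P_1\times P_2'\big)+\ell\big((x_1',x_2),P_1'\times P_2\big). \tag{2}
$$

The approximation $\phi_n$ is the maximum of $\underline\theta_n$ and the cuts generated for node $n$. The nodal subproblems and the lower bound are

$$
\underline Q_n(z)=\min_{x,y,P}\Big\{f_n(x,y)+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m(x,P)\ \Big|\ (z,x,y)\in F_n,\ x\in P\Big\},\qquad \underline V=\underline Q_1(0). \tag{3}
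$$

After a refinement, an old cut keeps its values on the subcells. Refinement alone therefore leaves (3) unchanged.

A cut for node $n$ is *valid* if, when generated, it satisfies $\ell(z,P)\le\underline Q_n(z)$ at all lifted states of $a(n)$. Cuts obtained from Lagrangian or linear programming relaxations of (3) are valid in this sense. By induction, valid cuts give $\phi_n(z,P)\le Q_n(z)$ and $\underline V\le V^*$.

### 2.2 The Lagrangian Dual and Its Primal Solution

For a function $g$ on a state set $X$, write its convex envelope on a cell as

$$
(\operatorname{co}g)(x,P)=\min\Big\{\sum_k\alpha_kg(z^k)\ \Big|\ \alpha\ge0,\ \sum_k\alpha_k=1,\ \sum_k\alpha_kz^k=x,\ z^k\in X\cap P\Big\}. \tag{4}
$$

The lifted Lagrangian dual at $\xi$ maximizes $\ell(\xi)$ over valid lifted cuts. Its value is known (Geoffrion 1974; Yang and Yang 2025, Theorem 3). We recall the argument because we need the polyhedron that appears in it.

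**Lemma 1.** *Suppose all current cuts are lifted cuts. The dual of node $n$ at $\xi$ has an optimal solution, and its value is $(\operatorname{co}\underline Q_n)(\xi)$. The minimum in (4) is attained with at most $d+1$ points.*

*Proof.* The set of points $(z,\lambda(P),\theta)$ with $z\in X_{a(n)}\cap P$ and $\theta\ge\underline Q_n(z)$ is a finite union of polytopes plus the upward ray. Its convex hull $E_n$ is a polyhedron. A convex combination of binary vectors equals $\lambda(P)$ only if every vector with positive weight does. Hence the lower boundary of $E_n$ at $\xi$ has height $(\operatorname{co}\underline Q_n)(\xi)$.

A polyhedral convex function has an affine support at every point of its domain, and this support is an optimal cut. A basic solution for $\alpha$ has at most $d+1$ positive entries. □

An *atom* at $\xi$ is a point $z^k$ of an optimal combination in (4), together with an optimal solution $(x^k,y^k,P^k)$ of (3) at $z^k$. Column generation for the dual produces atoms as a by-product.

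A valid lifted cut is *$\tau$-optimal at $\xi$* if $\ell(\xi)\ge(\operatorname{co}\underline Q_n)(\xi)-\tau$. Ordinary lifted Lagrangian cuts are $0$-optimal. PLC and SMC with tolerance $\tau$ are $\tau$-optimal.

Finally, define $\tilde Q_n$ from the leaves upward by (3), with $\operatorname{co}\tilde Q_m$ in place of $\phi_m$. We call $\tilde V(\mathbb P)=\tilde Q_1(0)$ the *envelope bound* of $\mathbb P$. For the trivial partition it is the convoluted convex envelope bound $\tilde V^*$ of Yang and Yang.

## 3 Nonconvergence Results

Let $\mathcal A=\{x\in[0,1]^2\mid x_1x_2=0\}$ be the union of the two axes. Our examples use a fixed charge that is incurred when both coordinates are positive.

### 3.1 Refining in Every Iteration

**Example 1.** Fix a rational $M\ge1$. There are two stages and one scenario. The first stage chooses $x\in[0,1]^2$ at cost

$$
f(x)=1-\min\{x_1,x_2\}+M|x_1-x_2|.
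$$

The recourse function is

$$
Q(x)=\min\big\{y\ \big|\ y\ge M(1-x_1),\ y\ge12M(b_1+b_2-1),\ b\ge x,\ b\in\{0,1\}^2,\ y\in[0,12M]\big\}.
$$

Thus $Q=M(1-x_1)$ on $\mathcal A$ and $Q=12M$ elsewhere, and $V^*=M+1$. We take $\underline\theta=0=\min Q$, the best constant lower bound.

The linear programming relaxation has value at least $M/4$. Indeed, both stage costs are nonnegative. If $x_1\le2/3$, then $y\ge M/3$. If $x_1>2/3$ and $x_2\le5/12$, then $f(x)\ge M/4$. Otherwise $x_1+x_2-1\ge1/12$, and $y\ge M$. □

In an iteration of SDDP-L, the root problem gives an incumbent $(\hat x,\hat P)$. The partition is refined there, and a cut is generated at $(\hat x,P')$ for a new cell $P'\subseteq\hat P$ containing $\hat x$.

**Theorem 2.** *On Example 1, start from the trivial partition with no cuts, and run either of the following:*

*(i) SDDP-L with the incumbent rule or with the bisection rule, using any $M$-optimal cuts;*

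*(ii) a cutting-plane method without lifting that adds any valid separable cuts tight at the incumbent.*

*In every iteration, $\underline V<1$ and the incumbent has true cost at least $12M$.*

*Proof.* We begin with (i). Let $P^0=[0,h_1]\times[0,h_2]$ be the cell containing the origin. We prove two statements by induction on the iteration:

(a) every cut satisfies $\ell(0,P^0)\le-3M$;

(b) under the bisection rule, $h_1/h_2\in\{1/2,1,2\}$.

Both hold initially. Suppose they hold at the start of an iteration.

*Location of the incumbent.* Put $\gamma=\frac34h_1h_2/(h_1+h_2)$. The point $(\gamma,\gamma)$ is a convex combination of $0$, $(h_1,0)$ and $(0,h_2)$, with weights $1/4$, $\gamma/h_1$ and $\gamma/h_2$. Every cut is affine on $P^0$ and at most $M$ on $\mathcal A$. By (a), its value at $((\gamma,\gamma),P^0)$ is at most $-3M/4+3M/4=0$. Hence

$$
f(\hat x)\le\underline V\le1-\gamma<1.
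$$

This gives $\min_j\hat x_j\ge\gamma+M|\hat x_1-\hat x_2|$, and therefore

$$
\min_j\hat x_j\ge\gamma,\qquad \max_j\hat x_j<2\min_j\hat x_j. \tag{5}
$$

In particular $\hat x\notin\mathcal A$, so its true cost is at least $12M$.

*Value of the dual.* We claim that $(\operatorname{co}Q)(\hat x,P')\ge6M$. Under the incumbent rule, $\hat x$ is a vertex of $P'$ and the value is $12M$.

Under bisection, take any combination in (4), and let $\beta_j$ be the total weight of its points with $z_j>0$. If $0\in P'_j$, then $P'_j=[0,h_j/2]$, so $\beta_j\ge2\hat x_j/h_j\ge2\gamma/h_j$. If $0\notin P'_j$, then $\beta_j=1$, which is at least $2\gamma/h_j$ by (b). The points outside $\mathcal A$ thus have weight at least

$$
\beta_1+\beta_2-1\ \ge\ 2\gamma/h_1+2\gamma/h_2-1\ =\ 1/2.
$$

Since $Q\ge0$, the claim follows.

*The new cut.* An $M$-optimal cut has $\ell(\hat x,P')\ge5M$. Apply (2) to this lifted state and the origin. Both points on the right lie in $\mathcal A$, so the cut is at most $2M-5M=-3M$ at the origin. Old cuts keep their values, and (a) is preserved.

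For (b), each $h_j$ is either halved or unchanged. By symmetry, the only case to check is that $h_1=h_2/2$ and $h_1$ is halved. Then $\hat x_1\le h_1$, and (5) gives $\hat x_2<h_2$. So $\hat P_2=[0,h_2]$, and $h_2$ is halved too. This proves (i).

For (ii), a valid separable cut tight at some $\hat x\notin\mathcal A$ has $\ell(0)\le2M-12M<0$ by (2). Finitely many such cuts are all negative near the origin. Hence $\underline V\le f(\gamma,\gamma)<1$ for some small $\gamma>0$. Since $f\ge1$ on $\mathcal A$, the next incumbent lies outside $\mathcal A$. The same holds before any cut is added, so induction finishes the proof. □

By (2), the higher a cut is at the incumbent, the lower it must be at the origin. Immediate refinement keeps every cut high at the incumbent, so the approximation at the origin never improves.

### 3.2 Cutting along Forward Passes

Example 1 can be solved by other cuts, such as the linear cut $M(1-x_1)$. With three stages, even a free choice of valid separable cuts for the second stage does not help.

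**Example 2.** Fix $T\ge3$ and a rational $G\ge1$, and put $H=G+T-2$. There is one scenario, so we index nodes by stages.

- Each stage $t\le T-2$ has state $(x_t,s_t)\in[0,1]^2\times\{0,1\}$ and cost $-\min\{x_{t,1},x_{t,2}\}$. We require $s_1=0$.
- Stage $T-1$ has state $(s_{T-1},u)\in\{0,1\}^2$ and cost $2H|s_{T-1}-u|$.
- Stage $T$ has cost $H|s_{T-1}+u-1|$.

For $2\le t\le T-1$, the constraints are

$$
b_t\in\{0,1\}^2,\qquad b_t\ge x_{t-1},\qquad s_t\ge b_{t,1}+b_{t,2}-1,\qquad s_t\ge s_{t-1}. \tag{6}
$$

Thus $s_t=1$ is always feasible, and $s_t=0$ is feasible exactly when $s_{t-1}=0$ and $x_{t-1}\in\mathcal A$.

The last two stages together cost $H$ at $(0,0)$ and $(1,1)$, and $2H$ at the other two states. Consequently $Q_t\equiv G+t-1$ for $2\le t\le T-1$, and $V^*=G$. Every value function is convex and Lipschitz. We take all $\underline\theta_t=0$. □

**Example 3.** Modify the last two stages of Example 2. Make $s_{T-1}$ a local variable, and let the state of stage $T-1$ be $u\in\{0,\dots,5\}$, with $u\ge5s_{T-1}$. Stage $T-1$ costs $H$ if $u$ is even and $0$ otherwise. Stage $T$ costs $H$ if $u$ is odd and $0$ otherwise. Again $V^*=G$, and all $\underline\theta_t=0$. □

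We allow more general forward passes than SDDP does.

**Definition 2.** *A* trial path *is a sequence of lifted states $\xi_1,\dots,\xi_{T-1}$. The first is optimal in the root problem. For $t\ge2$, the state $\xi_t$ is optimal in (3) for some input $z_t$ that has the same binary coordinates as the state in $\xi_{t-1}$. Cuts and partitions may change between steps. The path is* anchored *if $z_t$ equals the state in $\xi_{t-1}$ for at least one $t\in\{2,\dots,T-1\}$.*

An ordinary forward pass has this equality for every $t$.

**Theorem 3.** *Consider any procedure that starts from the trivial partition with no cuts and, one operation at a time, refines a partition or adds a valid separable cut. Suppose that one of the following holds.*

*(i) The instance is Example 2, and each cut added to $\phi_T$ is nonnegative at the final state of an anchored trial path computed earlier.*

*(ii) The instance is Example 3, the cuts in $\phi_T$ are lifted cuts, and the partition of stage $T-1$ is refined only by the incumbent or bisection rule at final states of anchored trial paths computed earlier.*

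*Then $\underline V<0$ at all times, although $V^*=G$.*

*Proof.* Let $e$ be the state $(0,0)$ of stage $T-1$ in case (i), and the state $u=1$ in case (ii). It has stage cost zero, and it is feasible whenever $s_{T-1}=0$ is. We show by induction that the following statements always hold.

(a) $\phi_T(e)=0$. In case (ii), moreover, stage $T-1$ has no breakpoint in $(0,2]$.

(b) For $2\le t\le T-1$, every cut in $\phi_t$ is nonpositive at all lifted states with $s_{t-1}=0$ and $x_{t-1}\in\mathcal A$.

Both hold initially. Suppose they have held up to the present operation.

*Optimal solutions avoid the axes.* Let $t\le T-2$ and fix $s_t=0$. Regard a cut $\ell$ in $\phi_{t+1}$ as a function of $x_t$ on the cell containing the origin. By (b) and (2), we have $\ell(0)\le0$ and

$$
\ell(x_t)=\ell(x_{t,1},0)+\ell(0,x_{t,2})-\ell(0)\le-\ell(0).
$$

If $\ell(0)=0$, then $\ell\le0$ on the whole cell. If $\ell(0)<0$, then $\ell<0$ near the origin by continuity. There are finitely many cuts, so $\phi_{t+1}=0$ at $x_t=(\gamma,\gamma)$, $s_t=0$ for some $\gamma>0$.

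This choice has objective value $-\gamma$ in (3), whereas every choice with $x_t\in\mathcal A$ has nonnegative value. So whenever $s_t=0$ is feasible, the optimal value is negative and no optimal solution has $x_t\in\mathcal A$. In particular $\underline V<0$, and for any input,

$$
\text{every optimal solution at a stage }t\le T-2\text{ has }s_t=1\text{ or }x_t\notin\mathcal A. \tag{7}
$$

*Statement (b) is preserved.* Give stage $t$ an input with $s_{t-1}=0$ and $x_{t-1}\in\mathcal A$. Then $s_t=0$ is feasible. If $t\le T-2$, we have just shown that $\underline Q_t<0$ at this input. If $t=T-1$, choosing $e$ gives $\underline Q_t\le0$ by (a). Any new valid cut therefore satisfies (b). Refinement changes no values.

*Statement (a) is preserved.* Take an anchored trial path, and a step $t$ whose input is the previous state. By (7) and (6), $s_t=1$. Later inputs keep their binary coordinates, so $s_{T-1}=1$.

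In case (i), the choice $u=1$ has objective value $\phi_T(1,1)\le H$, while $u=0$ has value at least $2H$. So the path ends at $(1,1)$. A new cut for $\phi_T$ has $\ell(1,1)\ge0$, and validity gives $\ell(1,0)\le0$ and $\ell(0,1)\le0$. Each of these four states lies in exactly one cell. By (2), $\ell(0,0)\le0$.

In case (ii), the path ends at $u=5$, and refining there creates no breakpoint below $5/2$. A valid lifted cut is then affine on $[0,2]$ and nonpositive at $0$ and $2$. It is therefore nonpositive at $1$. □

The condition in (i) holds for every cut that is tight or violated at a forward-pass state. The theorem does not cover cuts built from a known Lipschitz constant of $Q_n$, since those need not lie below $\underline Q_n$.

**Corollary 4.** *The following hold already for deterministic instances with $T=3$.*

*(i) SDDP-L can fail to converge to $V^*$ under (E) alone, and also under (S) alone.*

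*(ii) SDDP with an ordinary forward pass fails on Example 2 for any combination of Benders, Lagrangian, lifted and ReLU cuts that are tight or violated at the trial states.*

*(iii) SDDP with optimal unlifted Lagrangian cuts need not converge to $\tilde V^*$, even with bounded multipliers.*

*Proof.* Theorem 3(i) permits any refinement, including one satisfying (E). Theorem 3(ii) permits (S), because finitely many cuts describe the lower boundary of $E_n$. This proves (i). Part (ii) is a special case of Theorem 3(i).

For (iii), use Example 2. Its second-stage state is binary, so $\operatorname{co}Q_3=Q_3$ on $X_2$. Hence $\tilde Q_2\equiv H$ and $\tilde V^*=G$, while $\underline V<0$ in every run.

For a run with bounded multipliers, note that the first forward pass visits $x_1=(1,1)$ and $(s_2,u)=(1,1)$. The backward pass may return the optimal cuts

$$
\theta_3\ge H(s_2+u-1),\qquad \theta_2\ge H(x_{1,1}+x_{1,2}-1).
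$$

From then on $x_1=(1/2,1/2)$, the same two cuts remain optimal, and $\underline V=-1/2$. □

Part (ii) shows that the convergence statement of Bansal and Küçükyavuz (2026b) needs a further hypothesis, and that Lipschitz continuity of the true value functions is not enough.

Part (iii) contradicts Theorem 2(ii) of Yang and Yang. Equality (54c) in their proof identifies the envelope of $\underline Q_n$ at a trial state with $\underline Q_n$ itself. In the run above, these values are $0$ and $H$. Their Theorem 8, which assumes both (E) and (S), is not contradicted.

## 4 A Convergent Lift-and-Cut Algorithm

In the last run, the dual at $(1/2,1/2)$ is determined by the points $(1,0)$ and $(0,1)$. The forward pass never examines their successors. Algorithm 1 follows these atoms. It also delays refinement, which removes the failure in Theorem 2.

**Algorithm 1: Lift-and-cut with atoms and delayed refinement.**

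Start from the trivial partition with no cuts. For rounds $i=1,2,\dots$:

1. *Pass.* Keep all approximations fixed. Solve the root problem, and call its lifted state *reached*. For each non-root node $n$ in stage order, and each lifted state $\xi$ reached at $a(n)$ in this pass, solve the dual at $\xi$. Record any optimal cut and the atoms. If $n$ is not a leaf, call the lifted states $(x^k,P^k)$ of the atoms reached.
2. *Cuts.* Add each recorded cut that exceeds $\phi_n$ at its state $\xi$. If a cut was added, return to Step 1.
3. *Refinement.* Set $\underline V^i=\underline V$. Refine at all lifted states reached in the last pass, by the incumbent rule or the bisection rule.

Refining only after progress stalls is also used by Füllner and Rebennack (2022), for binary approximations of a regularized problem.

### 4.1 Global Convergence

**Lemma 5.** *Every round ends after finitely many passes.*

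*Proof.* We show, from the leaves upward, that each $\phi_n$ changes finitely often in a round. Once the approximations of its children stop changing, the polyhedron $E_n$ of Lemma 1 is fixed. An optimal cut at $\xi$ touches $E_n$ in a face containing the lowest point of $E_n$ above $\xi$.

If a cut added in an earlier pass had touched the same face, then $\phi_n(\xi)$ would already be at least the dual value, and the new cut would not be added. Cuts added in different passes therefore have different faces. There are finitely many faces. □

For $\omega=(z_n,x_n,y_n)_n\in F=\prod_nF_n$, define its cost and its violation of the state equations by

$$
c(\omega)=\sum_np_nf_n(x_n,y_n),\qquad r(\omega)=\sum_{n\ne1}p_n\|z_n-x_{a(n)}\|_1.
$$

The following exact penalty property is known (Feizollahi et al. 2017). Its constant appears only in the analysis.

**Lemma 6.** *There is $\kappa\ge0$ such that $c+\kappa r\ge V^*$ on $F$.*

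*Proof.* Divide $F$ into finitely many polytopes on which $r$ is affine. It suffices to check their vertices. A vertex with $r=0$ is feasible for the MS-SMIP, so $c\ge V^*$ there. A sufficiently large $\kappa$ handles the finitely many others. □

A *selection* in round $i$ is a point of $F$ built from the last pass. It takes the root solution and, at each other node, one of the atoms recorded for the lifted state selected at the parent.

Let $\mathbb P^i$ be the partition used in round $i$. Let $\eta_i$ be the largest distance from a coordinate of a state reached in the last pass to the nearer end of its side.

**Theorem 7.** *Under Assumption 1, Algorithm 1 has the following properties for either refinement rule and any optimal cuts.*

*(i) $\tilde V(\mathbb P^i)\le\underline V^i\le V^*$. In particular, the first round reaches at least $\tilde V^*$.*

*(ii) $V^*-\underline V^i\le2\kappa d(T-1)R/i$.*

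*(iii) Let $\omega_i$ minimize $c+(\eta_i+1/i)^{-1/2}r$ over the selections of round $i$. For all sufficiently large $i$, fixing the integer variables of the MS-SMIP at their values in $\omega_i$ leaves a linear program with optimal value $V^*$.*

*Proof.* No cut is added in the last pass. So for every state $\xi$ reached at $a(n)$,

$$
\phi_n(\xi)\ \ge\ \sum_k\alpha_k\Big[f_n(x^k,y^k)+\sum_{m\in\mathcal C(n)}q_{nm}\phi_m(x^k,P^k)\Big]. \tag{8}
$$

Suppose $\phi_m\ge\operatorname{co}\tilde Q_m$ at the reached states for all children $m$. Then the bracket is at least $\tilde Q_n(z^k)$, so $\phi_n(\xi)\ge(\operatorname{co}\tilde Q_n)(\xi)$. Induction from the leaves gives the first inequality in (i). The second follows from validity.

For (ii), draw a random selection from the root downward, choosing atom $k$ with probability $\alpha_k$. Repeated use of (8) gives $\mathbb E\,c\le\underline V^i$.

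A random variable $Z\in[a,b]$ with mean $x$ satisfies

$$
\mathbb E|Z-x|=2\,\mathbb E(x-Z)^+=2\,\mathbb E(Z-x)^+\le2\min\{x-a,\ b-x\}.
$$

Apply this to each coordinate of $z_n$, conditionally on the parent's lifted state. Since $\sum_{n\ne1}p_n=T-1$, we get $\mathbb E\,r\le2d(T-1)\eta_i$. Lemma 6 now gives

$$
V^*-\underline V^i\le2\kappa d(T-1)\eta_i. \tag{9}
$$

If $\eta_i>\delta$, either rule inserts a breakpoint more than $\delta$ away from all earlier breakpoints of its coordinate, including the ends of the range. Hence fewer than $R/\delta$ rounds have $\eta_i>\delta$. It follows that $\eta_i\to0$, and that some round $j\le i$ has $\eta_j\le R/i$. The lower bounds are nondecreasing, so (9) proves (ii).

For (iii), put $\mu_i=(\eta_i+1/i)^{-1/2}$, which tends to infinity. Comparison with the random selection gives

$$
c(\omega_i)+\mu_ir(\omega_i)\le V^*+2d(T-1)\sqrt{\eta_i}.
$$

Since $c$ is bounded on $F$, we have $r(\omega_i)\to0$ and $\limsup c(\omega_i)\le V^*$.

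If an integer assignment occurs infinitely often, compactness gives a limit point with that assignment, $r=0$ and $c\le V^*$. This point is optimal. There are finitely many assignments, so eventually only those that occur infinitely often appear. □

Both changes are needed. For $T=2$, following atoms has no effect, so Theorem 2 applies if refinement is not delayed. Atoms preserve binary coordinates, so the paths of Algorithm 1 are trial paths. Theorem 3 applies if even one of the stages $2,\dots,T-1$ uses the ordinary forward step instead.

**Remark.** A pass may solve $(d+1)^{t-2}$ duals at a node of stage $t$. With bisection, one per node suffices for (ii) and (iii): follow only an atom with the smallest $\underline Q_n(z^k)$. Inequality (8) then holds with that atom alone. Redefine $\eta_i$ as half the longest side of a reached cell. The unique selection has $c\le\underline V^i$ and $r\le2d(T-1)\eta_i$, and the rest of the proof is unchanged.

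**Example 4.** The order $1/i$ is attained. Take two stages, $X_1=[0,1]^2$, no first-stage cost, and equally likely recourse functions $\pm|x_1-x_2|$ with initial bounds $-1$. Then $V^*=0$.

Round $i$ has at most $2i-2$ interior breakpoints, so some cell contains a square $[a,b]^2$ with $b-a\ge1/(2i-1)$. Its center is the midpoint of $(a,b)$ and $(b,a)$. The two approximations there are at most $0$ and $-(b-a)$. Hence $\underline V^i\le-1/(4i-2)$. □

### 4.2 Bisection versus the Incumbent Rule

Some instances have a strong envelope bound on a partition with few breakpoints. We show that bisection nearly matches every such partition without knowing it.

**Assumption 2.** *Each $X_n$ is a product of subsets of $\mathbb R$. There is $L$ such that, for all $(z,x,y)\in F_n$ and $z'\in X_{a(n)}$, some $y'$ satisfies $(z',x,y')\in F_n$ and $f_n(x,y')\le f_n(x,y)+L\|z-z'\|_1$.*

**Theorem 8.** *Under Assumptions 1 and 2, run Algorithm 1 with bisection. For every partition $\mathbb P^*$ with $N$ interior breakpoints in total, and every integer $\nu\ge0$,*

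$$
\underline V^{N\nu+1}\ \ge\ \tilde V(\mathbb P^*)-(T-1)LdD\,2^{-\nu}.
$$

*Proof.* The counting step follows the idea used for online hitting of intervals (Even and Smorodinsky 2014). Put $\delta=D2^{-\nu}$. Charge a round to a breakpoint of $\mathbb P^*$ if that breakpoint is interior to a side longer than $\delta$, in the same node and coordinate, of a cell reached in the last pass.

That side is then bisected, so each breakpoint is charged at most $\nu$ times. One of the first $N\nu+1$ rounds is therefore uncharged. Consider its last pass.

For each reached $(x,P)$, choose a cell $P^*\ni x$ of $\mathbb P^*$ such that $P_j\subseteq P_j^*$ whenever $P_j$ is longer than $\delta$. In each atom $z^k$, replace the remaining coordinates by those of $x$. The resulting points $\bar z^k$ belong to the product state set and to $P^*$. They have mean $x$, and $\|\bar z^k-z^k\|_1\le d\delta$.

Define $\tilde Q_n$ using $\mathbb P^*$. By Assumption 2 it is $L$-Lipschitz. We claim that, for a node $n$ of stage $t$ and every $(x,P)$ reached at its parent,

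$$
\phi_n(x,P)\ge(\operatorname{co}\tilde Q_n)(x,P^*)-(T-t+1)Ld\delta.
$$

Indeed, (8) and the claim for the children give

$$
\phi_n(x,P)\ge\sum_k\alpha_k\tilde Q_n(z^k)-(T-t)Ld\delta\ge\sum_k\alpha_k\tilde Q_n(\bar z^k)-(T-t+1)Ld\delta.
$$

The claim follows from (4) by induction from the leaves. Applying it at the root solution proves the bound for the uncharged round, and hence for all later rounds. □

The incumbent rule, which goes back to Falk and Soland (1969), has no such guarantee.

**Proposition 9.** *For every integer $K\ge1$, there is a two-stage instance satisfying Assumptions 1 and 2, with $L=1$ and $d=D=2$, on which one breakpoint gives envelope bound $V^*$, but Algorithm 1 with the incumbent rule has $V^*-\underline V^i>1/(2K)$ for all $i\le K$.*

*Proof.* Let $X_1=[-1,1]\times[0,1]$. The root chooses a local integer $k\in\{1,\dots,K\}$, passes on the state $\bar x^k=((k-1)/K,\ k/K)$, and pays $(K-k)/(2K^2)$. There is one scenario, with $\underline\theta=0$ and

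$$
Q(z)=\min\{(z_2-z_1)^+,\ z_1+1\}.
$$

Since $Q(\bar x^k)=1/K$ for all $k$, we have $V^*=1/K$. On $\{z_1\ge0\}$, the function $Q=(z_2-z_1)^+$ is convex. With the single breakpoint $z_1=0$, every combination (4) representing some $\bar x^k$ stays in this region. The envelope bound is therefore $V^*$.

Let $k=K-i+1$, and suppose the earlier rounds refined at $\bar x^K,\dots,\bar x^{k+1}$. The first interval of the first coordinate is then $[-1,k/K]$. A cell containing $\bar x^k$ also contains $(-1,k/K)$ and $(k/K,k/K)$, where $Q=0$. The approximation is thus zero at $\bar x^k$, and

$$
\underline V^i\le(K-k)/(2K^2)<1/(2K).
$$

The earlier refinement points are vertices of all cells containing them. If one of them were the last incumbent of this round, (8) would give $\underline V^i\ge1/K$. Points with index below $k$ have first-stage cost above $(K-k)/(2K^2)$. So the round refines at $\bar x^k$, and the induction continues. □

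## 5 Conclusion

The convergence theorem for SDDP-L does not extend to the algorithm without its extra assumptions. In two stages, immediate refinement can force every optimal cut to be useless near one point. In three or more stages, valid separable cuts can keep the forward pass away from the state that would correct the bound. Delaying refinement and following the atoms of the Lagrangian dual remove both failures, and they leave the choice among optimal cuts free.

Our counterexamples are worst-case statements in exact arithmetic, and they do not conflict with the reported computational performance of these methods. Our rates count refinement rounds. For the number of passes within a round we prove only finiteness, and each pass traverses the whole scenario tree. A sampled version with a bound on the total number of duals remains open.
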